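# A NEARLY TIGHT COMPLEXITY BOUND FOR NON-MONOTONE EQUILIBRIUM PROBLEMS OF LIPSCHITZ TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many sections $f(u,\cdot)$ are needed to solve a non-monotone equilibrium problem approximately. The bifunction vanishes on the diagonal, is upper semicontinuous in its first argument, and is convex and lower semicontinuous in its second. It satisfies the Lipschitz-type inequality with known constants $c_1,c_2$, and has a dual solution within distance $R$ of the initial point. For a proximal residual $\varepsilon\le R\sqrt{c_1c_2}$, the worst-case number of sections in $\ell^2$ has order $c_1c_2R^2/\varepsilon^2$ if $c_1\le c_2$. If $c_1>c_2$, it has order $c_1^{3/2}c_2^{1/2}R^2/\varepsilon^2$, up to a factor $1+\log(c_1/c_2)$. The lower bound holds for randomized methods that know each requested section completely. The upper bound is attained, in every Hilbert space, by a strongly convergent proximal-type algorithm.

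**Keywords.** Equilibrium problem; Lipschitz-type condition; Lower complexity bound; Proximal-type algorithm; Strong convergence.

**2020 Mathematics Subject Classification.** 90C33, 90C60, 65K15, 47J25.

## 1. INTRODUCTION

Consider a nonempty closed convex subset $K$ of a real Hilbert space $H$ and a bifunction $f:K\times K\to\mathbb R$. The equilibrium problem asks for a point $x^*\in K$ with
$$f(x^*,y)\ge0,\quad\forall y\in K.\tag{1.1}$$
We write $S(f,K)$ for its solution set. A point $p\in K$ is a *dual solution* if $f(y,p)\le0$ for every $y\in K$, and $S_D(f,K)$ is the set of these points.

Problem (1.1) appears in the work of Fan [8] and of Blum and Oettli [2]. Many algorithms for it rest on the Lipschitz-type inequality of Mastroeni [10],
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.\tag{1.2}$$
Examples are the extragradient method [12] and the golden ratio algorithm [16], whose stepsizes are bounded by a multiple of $1/\max\{c_1,c_2\}$.

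Algorithms that replace monotonicity by the assumption $S_D(f,K)\ne\emptyset$ were developed in [5, 6, 14] for weakly continuous bifunctions. Djafari Rouhani and Mohebbi [7] recently obtained strong convergence under (1.2) without weak continuity. Their iteration is
$$y_{k+1}=\operatorname{Argmin}\Big\{f(y_k,y)+\frac1{2\lambda_k}\|y-x_k\|^2,\ y\in K\Big\},\qquad x_{k+1}=P_{B_{k+1}}(x_0),\tag{1.3}$$
where $B_0=K$ and $B_{k+1}$ is cut from $B_k$ by a half-space with normal $x_k-y_{k+1}$. Their lower estimate for the adaptive stepsize $\lambda_k$ also involves $1/\max\{c_1,c_2\}$. They give no rate of convergence.

Variational inequalities suggest what the best rate might be. If $F$ is Lipschitz with constant $2L$, then $f(x,y)=\langle F(x),y-x\rangle$ satisfies (1.2) whenever $c_1c_2=L^2$. If a dual solution lies within distance $R$, the extragradient method reaches residual $\varepsilon$ in $O(L^2R^2/\varepsilon^2)$ steps (Dang and Lan [4]). One might therefore expect the cost of (1.1) to be proportional either to $\max\{c_1,c_2\}^2$ or to $c_1c_2$.

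We show that neither is correct in general. For bifunctions that satisfy the hypotheses of [7] and vanish on the diagonal, the governing quantity is
$$\Theta=\begin{cases}c_1c_2\,R^2/\varepsilon^2,&c_1\le c_2,\\[2pt] c_1^{3/2}c_2^{1/2}\,R^2/\varepsilon^2,&c_1\ge c_2.\end{cases}\tag{1.4}$$
Our main result, Theorem 3.7, concerns a box in $\ell^2$. There every method that accesses $f$ through its sections $f(u,\cdot)$ needs, in the worst case, a number of sections of order at least $\Theta/(1+\log^+(c_1/c_2))$. The method may be randomized and may solve arbitrary subproblems involving the sections it has seen. Theorem 3.9 shows that the exponents in (1.4) are exact. It gives a strongly convergent algorithm which, for known $c_1,c_2$ and $\varepsilon\le R\sqrt{c_1c_2}$, needs $O(\Theta)$ proximal steps. To our knowledge, neither bound for $c_1>c_2$ has appeared in the literature.

Several ingredients are borrowed. Revealing one affine piece of a maximum per query is the technique of Nemirovsky and Yudin [11]; see also [9]. Revealing one coordinate per query in a nonconvex problem is the zero-chain technique of Carmon, Duchi, Hinder and Sidford [3]. Our lower bound for $c_1<c_2$ is a routine chain of this kind, and we claim no novelty for it. The difficulty for $c_1>c_2$ is to hide information from an entire section while preserving (1.2) with a small $c_2$. Our algorithm combines the iteration of [10], an extragradient correction in the spirit of [12, 13], and the shrinking projections of [15] and [7].

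Section 2 fixes the assumptions, the accuracy measure and the class of methods. Section 3 contains the lower bound, the algorithm and two examples.

## 2. PRELIMINARIES

We write $t_+=\max\{t,0\}$ and denote by $P_C$ the metric projection onto a nonempty closed convex set $C$. The variational characterization of $P_C$ ([1], Theorem 3.14) gives
$$\|z-P_C(x)\|^2+\|P_C(x)-x\|^2\le\|z-x\|^2,\quad\forall z\in C.\tag{2.1}$$

We use the following conditions. The first three are those of [7].

$A_1$: $f(\cdot,y)$ is upper semicontinuous for each $y\in K$.

$A_2$: $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in K$.

$A_3$: (1.2) holds for all $x,y,z\in K$, with constants $c_1,c_2>0$.

$A_4$: $f(x,x)=0$ for each $x\in K$.

Throughout, we put
$$c=\max\{c_1,c_2\},\qquad L=\sqrt{c_1c_2},\qquad r=\sqrt{c/c_2},\qquad \tau=\frac1{8rL}=\frac1{8\sqrt{c_1c}}.$$
Thus $r\ge1$ and $\Theta=rL^2R^2/\varepsilon^2$. Under $A_2$, for $u,x\in K$ and $\lambda>0$, let $T_\lambda(u,x)$ be the unique minimizer of $f(u,\cdot)+\frac1{2\lambda}\|\cdot-x\|^2$ on $K$.

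**Lemma 2.1.** ([7], Proposition 3.3) *If $A_2$ holds and $y=T_\lambda(u,x)$, then*
$$\langle z-y,x-y\rangle\le\lambda\big(f(u,z)-f(u,y)\big),\quad\forall z\in K.$$

**Definition 2.2.** A point $x\in K$ is an *$\varepsilon$-solution* if
$$f(x,z)\ge-\varepsilon\|z-x\|-\varepsilon^2/c,\quad\forall z\in K.$$

The next lemma shows that, up to absolute constants and one proximal step, this is the usual requirement that the proximal residual $\|x-T_\tau(x,x)\|/\tau$ be at most $\varepsilon$.

**Lemma 2.3.** *Assume $A_2$–$A_4$, and let $y=T_\tau(x,x)$. Then*
$$f(y,z)\ge\frac1\tau\langle z-y,x-y\rangle-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall z\in K.\tag{2.2}$$
*Moreover:*

(i) *if $\|x-y\|\le\tau\varepsilon/2$, then $y$ is an $\varepsilon$-solution;*

(ii) *if $x$ is an $\varepsilon$-solution, then $\|x-y\|\le4\tau\varepsilon$.*

*Proof.* Inequality (2.2) follows from $A_3$ and Lemma 2.1.

(i) Put $\rho=\varepsilon/(4c_2)$. For $\|z-y\|\le\rho$, (2.2) gives
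$$f(y,z)\ge-\frac{3\varepsilon}4\|z-y\|-\frac{\varepsilon^2}{256c}.$$
In particular $f(y,z)\ge-\varepsilon\|z-y\|$ when $\|z-y\|=\rho$. By convexity and $A_4$, the latter inequality also holds when $\|z-y\|>\rho$.

(ii) Lemma 2.1 with $z=x$ gives $\|x-y\|^2\le-\tau f(x,y)$. Hence $t=\|x-y\|/\tau$ satisfies $t^2\le\varepsilon t+\varepsilon^2/(\tau c)\le\varepsilon t+8\varepsilon^2$, so $t\le4\varepsilon$. $\square$

**Definition 2.4.** A *method* on $K$ generates points $u_1,u_2,\dots\in K$. After choosing $u_k$, it receives the whole function $f(u_k,\cdot)$. Each point may depend arbitrarily on the earlier answers, on $K,c_1,c_2,R,\varepsilon$, and on a random seed. Our only measurability requirement is that the $u_k$ be random variables whenever the answers are $f_k(u_k,\cdot)$ for a fixed sequence of bifunctions $f_k$.

This covers proximal steps, linesearches, subgradient steps and projections onto accumulated cuts. A point reported after $k-1$ answers can be regarded as $u_k$.

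Let
$$Q=\{x\in\ell^2:\ 0\le x(i)\le1\text{ for all }i\in\mathbb N\},$$
where $\mathbb N=\{1,2,\dots\}$. We adopt the convention $x(0)=1$.

We call $f:Q\times Q\to\mathbb R$ an *$(N,\delta)$-chain* if there are bifunctions $f^1,\dots,f^N$ with the following two properties:

(a) $f^k(x\circ\pi,y\circ\pi)=f^k(x,y)$ for every permutation $\pi$ of $\mathbb N$ fixing $1,\dots,k$;

(b) $f(x,\cdot)=f^k(x,\cdot)$ whenever $x(j)\le\delta$ for all $k\le j\le N$.

**Lemma 2.5.** *Let $f$ be an $(N,\delta)$-chain with $\delta>0$. For every method on $Q$ there is a permutation $\pi$ with the following property. When the method is applied to $f_\pi(x,y)=f(x\circ\pi,y\circ\pi)$, with probability at least $9/10$ we have $u_k(\pi(N))\le\delta$ for all $k\le N$.*

*Proof.* We choose distinct, non-random indices $\pi(1),\dots,\pi(N)$ inductively. Suppose that $\pi(1),\dots,\pi(k-1)$ and the random points $u_1,\dots,u_k$ are defined. The coordinates of an element of $\ell^2$ tend to zero, so there is a new index $\pi(k)$ with
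$$\mathbb P\Big(\max_{t\le k}u_t(\pi(k))>\delta\Big)\le\frac1{10N}.$$
Give the method the answer $y\mapsto f^k(u_k\circ\pi,y\circ\pi)$. By (a), this does not depend on how $\pi$ is completed. It determines $u_{k+1}$.

Finally, complete $\pi$ to a permutation. With probability at least $9/10$, we have $u_k(\pi(j))\le\delta$ for all $k\le j\le N$. On this event, (b) shows that all the answers are true sections of $f_\pi$. $\square$

## 3. MAIN RESULTS

We begin by constructing the bifunction used in the lower bound. Fix integers $q,N\ge1$ and put
$$m=2^{q-1},\qquad\alpha=8q,\qquad\beta=\frac1{4\alpha m},\qquad M=\frac{8\alpha}\beta,\qquad\eta=2^{-N-2}.$$
Fix also $\delta$ with $0\le\delta\le\eta/(NM)$, and note that $\delta\le\beta/2\le 1/64$. In the construction, $s$ ranges over the $q$ scales $1,2,4,\dots,m$.

For $x\in Q$ define moving averages by
$$a_{s,1}(x)=1,\qquad a_{s,j+1}(x)=\Big(1-\frac1s\Big)a_{s,j}(x)+\frac{x(j)}s,$$
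and set
$$D_j(x)=\sum_{1\le i<j}(1-x(i)),\qquad W_j(x)=\sum_sa_{s,j}(x)^2-\frac{D_j(x)}m.$$
For $1\le j\le N$, the *pieces of level $j$* are the convex functions
$$h_j(x)=\alpha(1-x(j))+W_j(x),\qquad\psi_{s,j}(x)=4\alpha(1-a_{s,j}(x))-\frac{D_j(x)}m.$$
The only piece of level $N+1$ is the constant $h_{N+1}=q+\eta$. Put $\varphi=\max_{1\le j\le N+1}h_j$. Since $0\le a_{s,j}\le1$, every piece is at most $4\alpha$, and
$$h_1\ge q,\qquad q+\eta\le\varphi\le\alpha+q.$$

For finite index sets $I$ and $J$, let
$$U_I(x)=M\sum_{i\in I}(\beta-x(i))_+,\qquad V_J(x)=M\sum_{i\in J}(\delta-x(i))_+.$$
The index $0$ contributes nothing, because $x(0)=1$. A triple $(g,I,J)$, where $g$ is a piece of level $j$, is *admissible* if
$$I\subset\{1,\dots,N\}\setminus\{j-1\},\qquad J\subset\mathbb N\setminus I,\qquad|I|+|J|\le N,$$
and $J=\emptyset$ when $j=N+1$. In that case $0\le V_J\le\eta$. With an admissible triple we associate
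$$G=g+U_I+V_J,\qquad b=\max\{G,\ \varphi+U_{I\cup\{j-1\}}\}.$$
Finally, let $\chi(t)=\min\{1,(16t-1)_+\}$ and define
$$f_0(x,y)=\sup_{(g,I,J)}\big(G(y)-b(x)\big),\qquad f(x,y)=f_0(x,y)+\frac3m\sum_{j=1}^N\chi(x(j))\,(x(j)-y(j)),\tag{3.1}$$
where the supremum is over admissible triples.

The parts have the following roles. The term $U_{\{j-1\}}$ in $b$ conceals the pieces of level $j$ until coordinate $j-1$ has been raised. The pieces $\psi_{s,j}$ make the error caused by this concealment quadratic in $\|x-y\|$, so that it is charged to $c_1$ alone. The terms $V_J$ make undiscovered coordinates indistinguishable from irrelevant ones. The last sum in (3.1) removes premature approximate solutions, and it is the only part that contributes to $c_2$.

We verify the required properties in five steps.

**Lemma 3.1.** *Let $x,y\in Q$ and $1\le j\le N$, and put $\sigma_j(y)=\frac1m+\sum_sa_{s,j}(y)^2/s$. Then:*

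(i) $|a_{s,j}(x)-a_{s,j}(y)|\le\|x-y\|/\sqrt s$;

(ii) $W_{j+1}(y)\le W_j(y)-\sigma_j(y)+y(j)/m+2y(j)^2$;

(iii) *if $\varphi(y)=h_{N+1}$, then $y(N)\ge3/4$;*

(iv) *if $\varphi(y)=h_{j+1}(y)$, then $y(j)\ge\beta$.*

*Proof.* With $0^0=1$, we have
$$1-a_{s,j}(y)=\sum_{1\le i<j}\frac1s\Big(1-\frac1s\Big)^{j-1-i}(1-y(i)).\tag{3.2}$$
The coefficients lie in $[0,1/s]$ and have sum at most $1$. Their squares therefore have sum at most $1/s$, which proves (i).

By convexity, $a_{s,j+1}(y)^2\le(1-1/s)a_{s,j}(y)^2+y(j)^2/s$. Since $\sum_s1/s\le2$ and $D_{j+1}(y)=D_j(y)+1-y(j)$, we obtain (ii).

For (iii), the inequality $a^2\ge1-2(1-a)$ and (3.2) give $W_i\ge q-5D_i$. If $h_i(y)\le q+\eta$ for all $i\le N$, then $1-y(i)\le\eta+D_i(y)$, because $\alpha\ge8$. Hence $D_{i+1}(y)+\eta\le2(D_i(y)+\eta)$. As $D_1=0$, we get $1-y(N)\le D_{N+1}(y)\le2^N\eta=1/4$.

For $j=N$, (iv) follows from (iii). For $j<N$, the inequality $h_j(y)\le h_{j+1}(y)\le\alpha+W_{j+1}(y)$ and (ii) give $(\alpha+3)y(j)\ge1/m$. Thus $y(j)\ge\beta$. $\square$

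The next estimate is the central one. Its constant does not depend on $N$ and grows only like $\log^2m$.

**Lemma 3.2.** *For all $x,y\in Q$ there is a piece $g$, of some level $k$, such that $x(k-1)\ge\beta$, $y(k-1)\ge\beta$ and*
$$\varphi(y)-\varphi(x)\le g(y)-\max\{g(x),\varphi(x)\}+100\alpha^2\|x-y\|^2.\tag{3.3}$$

*Proof.* Put $d=\|x-y\|$. When $g=h_k$, (3.3) reduces to $\varphi(y)\le h_k(y)+100\alpha^2d^2$. If $d\ge1/4$, we may take $g=h_1$, since $\varphi-h_1\le\alpha$. So assume $d<1/4$.

Choose $j\in\{0,\dots,N\}$ with $\varphi(y)=h_{j+1}(y)$. Let $k-1$ be the largest $i\in\{0,\dots,j\}$ with $\min\{x(i),y(i)\}\ge\beta$. If $k-1=j$, take $g=h_{j+1}$. Otherwise $k\le j$, and
$$y(i)\le\beta+|x(i)-y(i)|\quad\text{for }k\le i\le j.$$
In particular $y(j)<3/4$, so $j<N$ by Lemma 3.1(iii). Since $\beta\le1/(32m)$, for $k\le i\le j$ we have
$$\frac{y(i)}m+2y(i)^2\le\frac1{3m}+4|x(i)-y(i)|^2\le\frac{\sigma_i(y)}3+4|x(i)-y(i)|^2.$$
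Write $\sigma=\sigma_k(y)$. Summing Lemma 3.1(ii) over these indices gives $W_{j+1}(y)\le W_k(y)-\frac23\sigma+4d^2$. Since $\alpha\beta=1/(4m)\le\sigma/4$, it follows that
$$\varphi(y)\le\alpha(1-\beta)+W_k(y)-\tfrac5{12}\sigma+4d^2.\tag{3.4}$$
As $\min\{x(k),y(k)\}<\beta$, one of the following cases occurs.

*Case 1: $y(k)<\beta$.* Then (3.4) gives $\varphi(y)\le h_k(y)+4d^2$, and we take $g=h_k$.

*Case 2: $\sigma\ge1/4$.* Using $y(k)\le\beta+d$ and $\alpha d\le3\alpha^2d^2+\frac1{12}$, we get
$$\varphi(y)-h_k(y)\le\alpha d-\tfrac5{48}+4d^2\le(3\alpha^2+4)d^2.$$
Again we take $g=h_k$.

*Case 3: $x(k)<\beta$ and $\sigma<1/4$.* Then $a_{1,k}(y)<1/2$. Let $\bar s$ be the largest scale with $a_{\bar s,k}(y)\le1/2$. Either $\bar s=m$ or $a_{2\bar s,k}(y)>1/2$, and in both cases $\sigma\ge1/(8\bar s)$. Take $g=\psi_{\bar s,k}$. By (3.4),
$$g(y)\ge2\alpha-D_k(y)/m\ge\alpha+W_k(y)\ge\varphi(y)-4d^2.$$
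This proves (3.3) if $g(x)\le\varphi(x)$.

If $g(x)>\varphi(x)$, we combine (3.4) with $\varphi(x)\ge h_k(x)\ge\alpha(1-\beta)+W_k(x)$. The terms containing $D_k$ cancel, and Lemma 3.1(i) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\varphi(y)-\varphi(x)-g(y)+g(x)&\le\sum_s\big(a_{s,k}(y)^2-a_{s,k}(x)^2\big)+\frac{4\alpha d}{\sqrt{\bar s}}-\tfrac5{12}\sigma+4d^2\\&\le2d\sum_s\frac{a_{s,k}(y)}{\sqrt s}+4\alpha d\sqrt{8\sigma}-\tfrac5{12}\sigma+4d^2\\&\le\big(2\sqrt q+4\sqrt8\,\alpha\big)d\sqrt\sigma-\tfrac5{12}\sigma+4d^2.\end{aligned}$$
Here $2\sqrt q+4\sqrt8\,\alpha\le12\alpha$. Maximizing over $\sqrt\sigma$ bounds the last line by $(87\alpha^2+4)d^2\le100\alpha^2d^2$. $\square$

**Proposition 3.3.** *The bifunction $f$ in (3.1) is Lipschitz continuous and satisfies $A_1$–$A_4$, with the constants*
$$\gamma_1=10^4q^2,\qquad\gamma_2=(qm)^{-2}$$
*in place of $c_1,c_2$. The indicator vector $p$ of $\{1,\dots,N\}$ belongs to $S_D(f,Q)$.*

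*Proof.* The functions $G$ and $b$ are uniformly bounded and uniformly Lipschitz on $Q$, and every $G$ is convex. This gives Lipschitz continuity, $A_1$ and $A_2$.

We claim that every admissible triple $(g,I,J)$ satisfies
$$b(y)-b(x)\le f_0(x,y)+100\alpha^2\|x-y\|^2.\tag{3.5}$$
This is clear if $b(y)=G(y)$. Otherwise let $j$ be the level of $g$ and put $\bar I=I\cup\{j-1\}$. Then
$$b(y)-b(x)\le\varphi(y)-\varphi(x)+U_{\bar I}(y)-U_{\bar I}(x).$$
Let $g'$, of level $k$, be given by Lemma 3.2. The triple $(g',\bar I\setminus\{0,k-1\},\emptyset)$ is admissible. Since $U_{\{k-1\}}$ vanishes at both $x$ and $y$, this triple shows that
$$f_0(x,y)\ge g'(y)-\max\{g'(x),\varphi(x)\}+U_{\bar I}(y)-U_{\bar I}(x).$$
Now (3.5) follows from (3.3).

Taking $y=x$ in (3.5) gives $f_0(x,x)\ge0$, and $b\ge G$ gives the reverse inequality. Hence $A_4$ holds. Adding $G(z)-b(y)\le f_0(y,z)$ to (3.5) and taking the supremum, we obtain
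$$f_0(x,z)\le f_0(x,y)+f_0(y,z)+6400q^2\|x-y\|^2.$$
The last sum in (3.1) contributes to $f(x,z)-f(x,y)-f(y,z)$ the amount
$$\frac3m\sum_{j=1}^N\big(\chi(x(j))-\chi(y(j))\big)(y(j)-z(j))\le\frac{48}m\|x-y\|\,\|y-z\|\le576q^2\|x-y\|^2+\frac{\|y-z\|^2}{q^2m^2}.$$
This proves $A_3$.

Finally, $U_I(p)=0$. Pieces of level at most $N$ satisfy $g(p)\le q$, and $J=\emptyset$ at level $N+1$. Hence $G(p)\le q+\eta\le\varphi(x)\le b(x)$ for every admissible triple. The last sum in (3.1) is nonpositive at $y=p$, so $f(x,p)\le0$. $\square$

**Proposition 3.4.** *The bifunction $f$ in (3.1) is an $(N,\delta)$-chain.*

*Proof.* Let $1\le k\le N$, and suppose that $x(j)\le\delta$ for $k\le j\le N$. Then $\chi(x(j))=0$ for these $j$, and $\varphi(x)=\max_{j\le k}h_j(x)$ by Lemma 3.1(iv). We now remove two kinds of triples from the supremum defining $f_0(x,y)$.

First, let $g$ have level $j>k$. Then $U_{\{j-1\}}(x)\ge M\beta/2=4\alpha\ge g(y)$. Since $j-1\notin I$,
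$$G(y)-b(x)\le U_I(y)+V_J(y)-\varphi(x)-U_I(x).$$
The admissible triple $(h_1,I,J)$ gives at least this value, because $h_1(y)\ge q\ge\eta\ge V_J(x)$ and $h_1(x)\le\varphi(x)$. Thus only levels at most $k$ are needed.

Second, let $g$ have level at most $k$, and suppose that $I$ contains an index $i\ge k$. Moving $i$ from $I$ to $J$ gives an admissible triple, with functions $G'$ and $b'$. We have $G'=G-w$, where
$$w(y)=M\big((\beta-y(i))_+-(\delta-y(i))_+\big)\le M(\beta-\delta)=w(x).$$
Since $U_{\{i\}}(x)\ge w(x)$, we also have $b'(x)\le b(x)-w(x)$. Hence $G'(y)-b'(x)\ge G(y)-b(x)$. Repeating this, we may assume that $I\subset\{1,\dots,k-1\}$.

Define $f^k$ by (3.1) with three changes: replace $\varphi$ by $\max_{j\le k}h_j$, use only triples of level at most $k$ with $I\subset\{1,\dots,k-1\}$, and restrict the last sum to $j<k$. We have just proved (b). A permutation fixing $1,\dots,k$ merely permutes the allowed sets $J$, so (a) holds as well. $\square$

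**Proposition 3.5.** *If $x\in Q$ and $x(N)<1/8$, then there is $z\in Q$ such that*
$$f(x,z)\le-q,\qquad\|z-x\|^2\le257qm.$$

*Proof.* We will choose $z\ge x$ coordinatewise. The functions $U_I$ and $V_J$ are nonincreasing, so for such $z$,
$$G(z)-b(x)\le\min\{g(z)-g(x),\ g(z)-\varphi(x)+\eta\}.\tag{3.6}$$
Let $\omega$ be the sum of $1-x(j)$ over the indices $1\le j\le N$ with $x(j)\ge1/8$. For these indices $\chi(x(j))=1$.

Suppose that $\omega\ge qm$. Obtain $z\in Q$ by increasing these coordinates by a total of $qm$. Then $\|z-x\|^2\le qm$. Each $D_j/m$ decreases by at most $q$, and each $\sum_sa_{s,j}^2$ increases by at most $q$. Hence every piece increases by at most $2q$, and (3.6) gives $f(x,z)\le2q-3q=-q$.

Suppose now that $\omega<qm$. If $j$ is the first index with $x(j)<1/8$, then $D_j(x)\le\omega$, so
$$\varphi(x)\ge h_j(x)\ge7q-q=6q.$$
Let $\nu\le N$ be the largest index with $D_\nu(x)\le256qm$. Define $z$ by $1-z(i)=(1-x(i))/8$ for $i\le\nu$, and $z(i)=x(i)$ for $i>\nu$. Then $\|z-x\|^2\le D_{\nu+1}(x)\le257qm$.

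For levels $j\le\nu$, we have $h_j(z)\le2q$, and $\psi_{s,j}(z)\le4q$ by (3.2). For levels $\nu<j\le N$, we have $D_j(z)\ge D_{\nu+1}(x)/8>4\alpha m$, so all these pieces are nonpositive at $z$. Also $h_{N+1}\le2q$. The last sum in (3.1) is nonpositive, so (3.6) yields $f(x,z)\le4q-6q+\eta\le-q$. $\square$

For $c_1<c_2$, a variational inequality suffices.

**Lemma 3.6.** *Let $\hat f(x,y)=\sum_{j=1}^N\chi(x(j-1))(x(j)-y(j))$ on $Q\times Q$. Then $\hat f$ is an $(N,1/16)$-chain satisfying $A_1$, $A_2$ and $A_4$, the vector $p$ is a dual solution, and*
$$\hat f(x,z)-\hat f(x,y)-\hat f(y,z)\le16\|x-y\|\,\|y-z\|.$$
*If $x(N)<1/8$, there is $z\in Q$ with $\hat f(x,z)=-\|z-x\|\le-7/8$.*

*Proof.* For the chain property, let $f^k$ be the sum of the first $k$ terms. The displayed inequality holds because $\chi$ is $16$-Lipschitz. For the last assertion, take the first $j$ with $x(j)<1/8$ and raise this coordinate to $1$, noting that $\chi(x(j-1))=1$. The remaining assertions are immediate. $\square$

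**Theorem 3.7.** *Let $c_1,c_2,R,\varepsilon>0$, let $\Theta$ be given by (1.4), and put*
$$N=\left\lfloor\frac{\Theta}{4\cdot10^{10}\,(1+\log_2r)}\right\rfloor.$$
*There is a box $K=\rho Q\subset\ell^2$ with the following property. For every method on $K$ there is a bifunction satisfying $A_1$–$A_4$ with constants $c_1,c_2$, and having a dual solution of norm at most $R$, such that with probability at least $9/10$ none of $u_1,\dots,u_N$ is an $\varepsilon$-solution.*

*Proof.* We may assume that $N\ge1$.

Suppose first that $c_1\ge c_2$, so that $r=\sqrt{c_1/c_2}$. Let $q$ be the least positive integer with $100q^22^{q-1}\ge r$, and let $m=2^{q-1}$. Then $\gamma_1/\gamma_2\ge c_1/c_2$. Moreover $q^2m\le r$. This is clear for $q=1$, and for $q\ge2$ minimality gives $q^2m\le8(q-1)^22^{q-2}<8r/100$. In particular $q\le1+\log_2r$. Put
$$\varepsilon_0=\frac1{20}\sqrt{\frac qm},\qquad\rho=\frac{\varepsilon\gamma_1}{c_1\varepsilon_0}.$$
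Then
$$\frac{R^2}{\rho^2}=\frac{c_1^2R^2}{4\cdot10^{10}q^3m\,\varepsilon^2}\ge\frac{\Theta}{4\cdot10^{10}q}\ge N.$$

Take $f$ from (3.1) with $\delta=\eta/(NM)$. For a permutation $\pi$, define on $K=\rho Q$
$$\tilde f_\pi(x,y)=\frac{c_1\rho^2}{\gamma_1}f_\pi(x/\rho,y/\rho).$$
By Proposition 3.3, $\tilde f_\pi$ satisfies $A_1$–$A_4$ with constants $c_1$ and $c_1\gamma_2/\gamma_1\le c_2$. It has a dual solution of norm $\rho\sqrt N\le R$.

If $u$ is an $\varepsilon$-solution for $\tilde f_\pi$, then $x=(u\circ\pi)/\rho$ satisfies
$$f(x,z)\ge-\varepsilon_0\|z-x\|-\varepsilon_0^2/\gamma_1,\quad\forall z\in Q.$$
When $\|z-x\|^2\le257qm$, the right-hand side is at least $-\frac{17}{20}q-\frac1{400}q>-q$. Proposition 3.5 therefore forces $x(N)\ge1/8>\delta$. The conclusion follows from Proposition 3.4 and Lemma 2.5, applied to the rescaled method.

Suppose now that $c_1<c_2$. Put $\rho=16\varepsilon/L$ and $\tilde f_\pi(x,y)=2\varepsilon\rho\,\hat f_\pi(x/\rho,y/\rho)$. By Lemma 3.6,
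$$\tilde f_\pi(x,z)-\tilde f_\pi(x,y)-\tilde f_\pi(y,z)\le2L\|x-y\|\,\|y-z\|,$$
which implies $A_3$. Also $R^2/\rho^2=\Theta/256\ge N$. If $u(\pi(N))<\rho/8$, there is $z\in K$ with $\tilde f_\pi(u,z)=-2\varepsilon\|z-u\|$ and $\varepsilon\|z-u\|\ge14\varepsilon^2/L>\varepsilon^2/c$. Thus $u$ is not an $\varepsilon$-solution, and Lemma 2.5 applies again. $\square$

We next show that Theorem 3.7 is sharp up to the factor $1+\log_2r$. The following algorithm makes about $r$ short proximal steps, and then one long step with stepsize of order $1/L$.

---

**Algorithm 1.** The Multi-step Proximal-type Algorithm

**Initialization:** Choose $x_0\in K$. Put $B_0=K$, $n=\lfloor r\rfloor$ and $\lambda=n\tau$.

**Iterative Steps:** Starting from $y_{k,0}=x_k$, compute
$$y_{k,j}=T_\tau(y_{k,j-1},y_{k,j-1})\quad(1\le j\le n),\qquad w_k=T_\lambda(y_{k,n},x_k),$$
and set
$$B_{k+1}=\{z\in B_k:\ \langle z-w_k,x_k-w_k\rangle+\lambda f(y_{k,n},w_k)\le0\},\qquad x_{k+1}=P_{B_{k+1}}(x_0).$$

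---

One iteration uses the $n+1$ sections at $y_{k,0},\dots,y_{k,n}$. Put
$$E_k=\sum_{j=1}^nj\,\|y_{k,j}-y_{k,j-1}\|^2.$$

**Lemma 3.8.** *Under $A_2$–$A_4$,*
$$2\lambda f(y_{k,n},z)+\|z-x_k\|^2\ge E_k/4,\quad\forall z\in K.$$

*Proof.* Omit the index $k$, and write $d_j=\|y_j-y_{j-1}\|$ and $e_j=\|z-y_j\|$. We first show that
$$\tau f(y_j,z)\ge\frac12\big(e_j^2-e_{j-1}^2\big)+\frac38d_j^2-\frac{e_j^2}{8n^2},\quad1\le j\le n.\tag{3.7}$$
We have $2\langle z-y_j,y_{j-1}-y_j\rangle=e_j^2-e_{j-1}^2+d_j^2$. If $c_1\ge c_2$, then $\tau c_1=1/8$ and $\tau c_2=1/(8r^2)\le1/(8n^2)$, so (3.7) follows from (2.2).

If $c_1<c_2$, then $n=1$ and $\tau L=1/8$. Apply (2.2) at $y_1+t(z-y_1)$ with $t=\sqrt{c_1/c_2}$. By convexity and $A_4$, its left-hand side is at most $tf(y_1,z)$. Dividing by $t$ gives (2.2) with both constants replaced by $L$, and (3.7) follows.

If $2\le j\le n$, then $c_1>c_2$. Lemma 2.1 gives $-\tau f(y_{j-1},y_j)\ge d_j^2$, so $A_3$ yields
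$$\tau f(y_j,z)-\tau f(y_{j-1},z)\ge\frac78d_j^2-\frac{e_j^2}{8n^2}.\tag{3.8}$$
Add $j-1$ times (3.8) to (3.7), and sum over $j$. The left-hand sides telescope, and we obtain
$$\lambda f(y_n,z)\ge\frac12\big(e_n^2-e_0^2\big)+\frac38E-\frac1{8n^2}\sum_{j=1}^nj\,e_j^2.$$
By the Cauchy–Schwarz inequality,
$$j\|y_j-y_n\|^2\le j(n-j)\sum_{i>j}d_i^2\le nE.$$
Hence $\sum_jj\,e_j^2\le2n^2E+2n^2e_n^2$. Substituting this gives $\lambda f(y_n,z)+\frac12e_0^2\ge\frac14e_n^2+\frac18E$. $\square$

**Theorem 3.9.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space, and let $f$ satisfy $A_1$–$A_4$. Suppose that there is $p\in S_D(f,K)$ with $\|p-x_0\|\le R$. Then Algorithm 1 is well defined, and $\{x_k\}$ converges strongly to a point of $S(f,K)$. For every $\varepsilon>0$, an $\varepsilon$-solution occurs among the first*
$$2r\big(1+2^{13}L^2R^2/\varepsilon^2\big)$$
*points $y_{k,j}$. If $\varepsilon\le LR$, this number is at most $2^{15}\Theta$.*

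*Proof.* Lemma 2.1 and $f(y_{k,n},p)\le0$ show inductively that $p\in B_k$. Hence the projections exist and $\|x_k-x_0\|\le R$. By (2.1),
$$\|x_l-x_k\|^2\le\|x_l-x_0\|^2-\|x_k-x_0\|^2,\quad l\ge k.$$
Thus $\|x_k-x_0\|$ is nondecreasing, $\{x_k\}$ converges strongly to some $x^*\in K$, and $\sum_k\|x_{k+1}-x_k\|^2\le R^2$.

Since $x_{k+1}\in B_{k+1}$, Lemma 3.8 with $z=w_k$ gives
$$\begin{aligned}\|x_{k+1}-x_k\|^2&\ge\|w_k-x_k\|^2-2\langle x_{k+1}-w_k,x_k-w_k\rangle\\&\ge\|w_k-x_k\|^2+2\lambda f(y_{k,n},w_k)\ge E_k/4.\end{aligned}$$
Therefore
$$\sum_{k\ge0}E_k\le4R^2.\tag{3.9}$$

In particular $\|y_{k,1}-x_k\|\to0$, so $y_{k,1}\to x^*$. By Lemma 2.3(i), for each $\varepsilon>0$ the point $y_{k,1}$ is an $\varepsilon$-solution for all large $k$. Condition $A_1$ then shows that $x^*$ is an $\varepsilon$-solution for every $\varepsilon>0$. Hence $x^*\in S(f,K)$.

Now fix $\varepsilon$. If none of $y_{k,1},\dots,y_{k,n}$ is an $\varepsilon$-solution, then each of the $n$ short steps has length greater than $\tau\varepsilon/2$. Since $n\ge r/2$, we have $\lambda\ge1/(16L)$, and so
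$$E_k>\frac{n^2\tau^2\varepsilon^2}8\ge\frac{\varepsilon^2}{2^{11}L^2}.$$
By (3.9), there are at most $2^{13}L^2R^2/\varepsilon^2$ such iterations. Each iteration uses $n+1\le2r$ points, which gives the stated bound. $\square$

**Remark 3.10.** For $c_1\le c_2$, Theorems 3.7 and 3.9 agree up to an absolute constant. For $c_1>c_2$, we do not know whether the factor $1+\log_2r$ between them can be removed. Algorithm 1 uses $A_4$ and the values of $c_1,c_2$, which the algorithm of [7] does not require. The lower bound holds even with these advantages.

We conclude with two examples.

**Example 3.1.** For the iteration (1.3), the obstruction already occurs in $\mathbb R^N$. Take $\delta=0$ in (3.1). Then $V_J=0$, and $f$ may be regarded as a bifunction on $K=[0,1]^N$. Start (1.3) with all initial points equal to $0$, and use any positive stepsizes for which it is defined.

If $x_k$ and $y_k$ are supported on the first $k$ coordinates, the proof of Proposition 3.4 shows that $f(y_k,\cdot)$ depends only on the first $k+1$ coordinates. Hence $y_{k+1}$ is supported on these coordinates. By induction, so are the normals of all the cuts defining $B_{k+1}$, and therefore so is $x_{k+1}=P_{B_{k+1}}(0)$. Thus $x_k(N)=y_k(N)=0$ for $k<N$. For $c_1\ge c_2$, with the parameters and scaling of Theorem 3.7, none of these points is an $\varepsilon$-solution.

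**Example 3.2.** Let $c_1=t$ and $c_2=1/t$ with $t\ge1$, and let $\varepsilon\le R$. Consider a mixed variational inequality
$$f(x,y)=\langle F(x),y-x\rangle+\phi(y)-\phi(x),$$
where $F$ is $2$-Lipschitz and $\phi:K\to\mathbb R$ is convex and lower semicontinuous. It satisfies $A_1$–$A_4$ with these constants, and also with $c_1=c_2=1$. If it has a dual solution within distance $R$, Theorem 3.9 gives a proximal residual of order $\varepsilon$ after $O(R^2/\varepsilon^2)$ steps.

For a general bifunction with the constants $(t,1/t)$, replacing both constants by their maximum gives the bound $O(t^2R^2/\varepsilon^2)$. Theorem 3.9 improves this to $O(tR^2/\varepsilon^2)$. By Theorem 3.7, no method has a worst-case cost of smaller order than $tR^2/\big((1+\log t)\,\varepsilon^2\big)$.
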